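# A Sharp Efficiency Bound for Eigenprojections of Large Gaussian Covariance Matrices With Finitely Many Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately quadratic forms of the eigenprojections of a covariance matrix can be estimated when dimension and sample size grow proportionally. The observations are complex Gaussian and the number of distinct eigenvalues is fixed. Each multiplicity is proportional to the dimension or equal to the number of test vectors, and these vectors project nondegenerately on every eigenspace. After reduction by symmetry, the model is shown to be locally asymptotically normal. The resulting minimax bound is the value of an interpolation problem. It is approached arbitrarily closely by estimators that need no eigenvalue splitting condition. When all multiplicities are proportional to the dimension, Mestre's G-estimator strictly misses the bound for the two extreme eigenvalues, and for every eigenvalue its loss diverges at the splitting threshold. For one spike in white noise, the bound and the loss are obtained in closed form.**

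***Index Terms*—Eigenvectors, Fisher information, G-estimation, minimax lower bound, sample covariance matrix.**

## I. INTRODUCTION

Subspace methods in array processing and multivariate analysis depend on a covariance matrix through the projections onto its eigenspaces. If the number of observations is only comparable to their dimension, the sample versions of these projections are biased. Random matrix theory can remove the bias. This paper asks how much of the remaining error is unavoidable.

Let $y(1),\dots,y(N)\in\mathbb C^M$ be independent centered observations with covariance matrix and sample covariance matrix

$$R=\sum_{r=1}^L\gamma_rP_r,\qquad \hat R=\frac1N\sum_{i=1}^Ny(i)y^H(i).$$

Here $\gamma_1<\dots<\gamma_L$, and the eigenprojection $P_r$ has rank $K_r$.

*Problem statement:* Given deterministic vectors $s_1,s_2$, find the smallest asymptotic error with which $\eta_m=s_1^HP_ms_2$ can be estimated as $M/N\to c>0$.

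Mestre [1] constructed a consistent estimator of $\eta_m$, the G-estimator, which is closely related to the G-MUSIC algorithm [2]. It requires known multiplicities. It also requires the sample eigenvalue cluster of $\gamma_m$ to split from the others. Its optimality is not addressed in [1].

The asymptotic theory for fixed $M$ goes back to Anderson [3]. Efficient estimators of eigenvector functionals are known for effective rank $o(N)$ [4] and for $M\le N^\alpha$, $\alpha<1$ [5]. Bounds that are sharp up to logarithmic factors are available for spiked models [6], and invariance is used in [7] to bound the Hilbert–Schmidt risk. In the proportional regime, the fluctuations of particular eigenvector statistics are derived in [8]–[10]. Moment methods estimate eigenvalues without splitting [11]–[13], and rates for general spectral functionals are given in [14]. These results do not identify the optimal constant for $\eta_m$ when $c>0$.

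We obtain that constant by computing the limiting Fisher information that remains once the unknown orientation of the eigenspaces is integrated out. In a related spirit, [15] studies the invariant likelihood of the eigenvalues in a spiked model. We do not evaluate the integral. Instead, we show that unitary invariance forces the higher derivatives of the mean of any invariant statistic to behave like divided differences. Bhattacharyya's inequality [16] then gives a lower bound. An approximation theorem shows that U-statistics, of the kind used for traces in [13], match it.

Section II gives the assumptions and Section III the results. The bound and its sharpness are proved in Section IV, and an example is evaluated in Section V. Section VI concludes. The remaining proofs are in the appendices.

## II. PRELIMINARIES

Let $S$ be a known $M\times k$ matrix with orthonormal columns, and put

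$$W_r=S^HP_rS,\qquad \eta_m=\operatorname{tr}[BW_m].$$

Taking $s_i=Sa_i$ and $B=a_2a_1^H$ recovers the problem above, with $k\le2$. We assume the following.

**(As1)** The observations are circularly symmetric Gaussian, and $M/N\to c\in(0,\infty)$.

**(As2)** $L\ge2$, $k$ and $B\neq0$ are fixed, and $K_r/M\to\kappa_r$. For each $r$, either $\kappa_r>0$ (a *bulk* index) or $K_r=k$ (a *spike*).

**(As3)** The $\gamma_r$ converge to distinct positive limits, and the $W_r$ to positive definite limits.

In asymptotic formulas, $\gamma_r$ and $W_r$ denote the limits.

### A. The G-Estimator

Put $\alpha_r=c\kappa_r\gamma_r^2$. With sums over bulk indices, define

$$\Phi(w)=w\Big(1-c\sum_r\frac{\kappa_r\gamma_r}{\gamma_r-w}\Big),\qquad \Psi(v,w)=\sum_r\frac{\alpha_r}{(\gamma_r-v)(\gamma_r-w)}.$$

Then $\Phi(v)-\Phi(w)=(v-w)(1-\Psi(v,w))$. The open set $\Omega=\{w:\Psi(w,\bar w)<1\}$ is connected, because it contains all large $w$ and $\Psi(w,\bar w)$ decreases with $|\operatorname{Im}w|$.

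For nonreal $z$, the equation $\Phi(w)=z$ has exactly one solution $f(z)$ in the half-plane of $z$, and $f(z)\in\Omega$ [1], [18]. Write $\tau(z)=z/f(z)$. A subscript $M$ indicates the same objects built from finite-$M$ values.

The splitting condition of [1] is needed only for the G-estimator. We use it in the following limiting form.

**(As4)** There are real $x_-<\gamma_m<x_+$ in $\Omega$ such that $[x_-,x_+]$ contains no other $\gamma_r$.

Without spikes, this reads $c\xi<1$, where $c\xi$ is the largest of the minima of $\Psi(x,x)$ over the gaps adjacent to $\gamma_m$.

Let $G(z)=(\hat R-z)^{-1}$, $\hat\tau=1-N^{-1}\operatorname{tr}[\hat RG]$ and $\hat f=z/\hat\tau$. The G-estimator is

$$\hat\eta^{\rm G}=-\frac1{2\pi i}\oint_{\mathcal C}\hat\tau(z)\hat f'(z)\operatorname{tr}[BS^HG(z)S]\,dz. \tag{1}$$

Here $\mathcal C$ is a positively oriented rectangle, symmetric about the real axis, which it crosses at $\Phi(x_\pm)$. For $m=1$ we take $x_-<0$ with $\Phi(x_-)<0$. The closed form in [1, Theorem 3] is the evaluation of (1) by residues.

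### B. A Quadratic Form in Divided Differences

A *jet* $\phi$ is a collection of formal power series, one at each $\gamma_r$, with $k\times k$ coefficients. Every matrix polynomial defines a jet. We write $1_m$ for the scalar jet that is identically one at $\gamma_m$ and zero elsewhere.

For a word $\mathbf r=(r_0,\dots,r_n)$, let $\phi[\mathbf r]$ be the divided difference of $\phi$ at $\gamma_{r_0},\dots,\gamma_{r_n}$. Constant words give the Taylor coefficients. All other values are determined by

$$(\gamma_{r_{j-1}}-\gamma_{r_j})\,\phi[\mathbf r]=\phi[\mathbf r\setminus r_j]-\phi[\mathbf r\setminus r_{j-1}], \tag{2}$$

where $\mathbf r\setminus r_j$ is the word with position $j$ deleted. Define $V=\sum_{n\ge1}V_n$ by

$$V_n(\phi)=\sum_{r_0,\dots,r_n}\gamma_{r_0}\gamma_{r_n}\,\alpha_{r_1}\cdots\alpha_{r_{n-1}}\operatorname{tr}\big[\phi[\mathbf r]W_{r_0}\phi[\mathbf r]^HW_{r_n}\big]. \tag{3}$$

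Only words whose interior letters are bulk indices contribute. We call them *admissible*.

**Proposition 1:** If $V(\phi)<\infty$, there are polynomials $p_j$, with the same values and first derivatives as $\phi$ at every $\gamma_r$, such that $V(p_j-\phi)\to0$.

*Proof:* See Appendix I.

### C. The Reduced Model

Regard the multiplicities and the bulk eigenvalues as known. Let $\vartheta$ collect $W_1,\dots,W_{L-1}$ and the spike eigenvalues.

Let $\mathcal U$ be the group of unitary matrices with $US=S$. Two covariance matrices with the same $\vartheta$ are conjugate under $\mathcal U$, since their matrices $P_rS$ have the same Gram matrices. Let $p_\vartheta$ be the density of the observations, averaged over this conjugacy class with Haar measure. It is positive and smooth in $\vartheta$. A statistic that is invariant under $\mathcal U$ has the same law under $R$ as under $p_\vartheta$.

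A tangent vector is $h=(\dot W_r,\dot\gamma_r)$, where the $\dot W_r$ are Hermitian with zero sum and $\dot\gamma_r=0$ for bulk indices. Define

$$\langle h,\phi\rangle=\sum_r\operatorname{tr}\big[\dot W_r\phi(\gamma_r)+\dot\gamma_rW_r\phi'(\gamma_r)\big],\qquad J[h]=\sup_\phi\frac{|\langle h,\phi\rangle|^2}{V(\phi)}, \tag{4}$$

where the supremum is over nonconstant matrix polynomials.

## III. MAIN RESULT

The first theorem identifies $J$ as the Fisher information per observation.

**Theorem 1:** Under (As1)–(As3), $J$ is a positive definite quadratic form. Under $p_\vartheta$, the covariance of the normalized score $\zeta_N=N^{-1/2}\nabla\log p_\vartheta$ tends to $J$, and $\zeta_N$ converges in law to $\mathcal N(0,J)$. Moreover, for every $h$,

$$\log\frac{p_{\vartheta+h/\sqrt N}}{p_\vartheta}=\zeta_N[h]-\tfrac12J[h]+o_P(1). \tag{5}$$

Let $\mathcal G=\operatorname{tr}[B\dot W_m]$ with $h\sim\mathcal N(0,J^{-1})$, and set

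$$\sigma^2=\inf\Big\{V(\phi):\ \phi(\gamma_r)=\delta_{rm}B\ \text{ for all }r,\quad \operatorname{tr}[W_s\phi'(\gamma_s)]=0\ \text{ for all spikes }s\Big\}. \tag{6}$$

By Proposition 1, the infimum is the same over jets and over polynomials. For $d\ge2L$, let $\sigma_d^2$ be the minimum over polynomials of degree at most $d$. Thus $\sigma_d^2\downarrow\sigma^2<\infty$.

Let $\mathcal R_N(A)$ consist of all covariance matrices that have the multiplicities and bulk eigenvalues of $R$ and whose parameter is within $A/\sqrt N$ of $\vartheta$. Define the asymptotic mean squared error

$$\operatorname{amse}(\tilde\eta)=\lim_{A\to\infty}\limsup_{N\to\infty}\mathbb E\min\{N|\tilde\eta-\eta_m|^2,A\}.$$

**Theorem 2:** Under (As1)–(As3), $\mathbb E|\mathcal G|^2=\sigma^2$. Let $g\ge0$ be continuous and nondecreasing on $[0,\infty)$.

1) Every sequence of estimators $\tilde\eta$ satisfies
$$\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{R'\in\mathcal R_N(A)}\mathbb E_{R'}\,g\big(\sqrt N|\tilde\eta-\eta_m(R')|\big)\ \ge\ \mathbb Eg(|\mathcal G|).$$

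2) There are estimators $\hat\eta^{(d)}$, depending on the model only through $S$, $B$, $m$, $L$ and the number of spikes, with $\operatorname{amse}(\hat\eta^{(d)})\le\sigma_d^2$. For bounded $g$ and every $A$,
$$\lim_{d\to\infty}\limsup_{N\to\infty}\sup_{R'\in\mathcal R_N(A)}\mathbb E_{R'}\,g\big(\sqrt N|\hat\eta^{(d)}-\eta_m(R')|\big)=\mathbb Eg(|\mathcal G|).$$

*Proof:* See Section IV for both theorems.

Neither theorem requires splitting. They also show that knowing the multiplicities and the bulk eigenvalues brings no first-order gain. We next compare the G-estimator with the bound.

**Theorem 3:** Under (As1)–(As4), $\operatorname{amse}(\hat\eta^{\rm G})=\sigma_{\rm G}^2:=V(1_mB)$. If there are no spikes, the following also hold, with all limits other than $c$ fixed.

1) For $m\in\{1,L\}$, $\sigma^2<\sigma_{\rm G}^2$ for every $c\in(0,1/\xi)$. For any other $m$, this holds for all but finitely many such $c$.

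2) As $c\uparrow1/\xi$, $\sigma^2$ stays bounded, whereas $\sigma_{\rm G}^2\sim C\log\frac1{1-c\xi}$ for some $C>0$.

*Proof:* See Appendix III.

*Remark 1:* The G-estimator corresponds to the locally constant solution of the constraints in (6). In the model of [1], however, $q(R)=0$ for every $q$ that vanishes at the $L$ eigenvalues. An estimate of $S^Hq(R)S$ is therefore pure noise and can serve as a control variate. Theorem 2 shows that such corrections exhaust the possible improvement.

The bound is explicit in two cases. For the first, let $F_r$ be the probability measure with Stieltjes transform $(\tau(z)\gamma_r-z)^{-1}$. Then $F=\sum_r\kappa_rF_r$ is the limiting sample eigenvalue law, and $o_r=dF_r/dF$ are the eigenvector overlap functions of Ledoit and Péché [19].

**Proposition 2:** Assume (As1)–(As3).

1) Suppose that $W_r=\kappa_rI_k$ for all $r$, as for uniformly oriented test vectors in a model without spikes. With $O_{rr'}=\int o_ro_{r'}\,dF$,
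$$\sigma^2=\frac{\operatorname{tr}[BB^H]}c\big([O^{-1}]_{mm}-\kappa_m\big).$$

2) Suppose that $k=B=1$, $m=L=2$ and $R=I+\rho P_2$, with $K_2=1$ and $\rho>0$. Put $\beta_1=1-\eta_2$, $\beta_2=(1+\rho)\eta_2$ and $a=c\beta_2+(c+\rho^2)\beta_1$. Then
$$\sigma^2=\frac1c\Bigg[\bigg(\frac{a+\sqrt{a^2-4c\rho^2\beta_1^2}}{2\rho^2}\bigg)^2-\beta_1^2\Bigg]. \tag{7}$$
Condition (As4) is $\rho^2>c$, and in that case
$$\sigma_{\rm G}^2=\frac{2\beta_1\beta_2}{\rho^2-c}+\frac{c\beta_2^2(\rho^2+c)}{(\rho^2-c)^3}>\sigma^2. \tag{8}$$

*Proof:* See Appendix IV.

## IV. PROOF OF THEOREMS 1 AND 2

### A. Variances and Derivatives

For a smooth function $\mu$ of the covariance matrix, extend $D^n\mu$ complex-linearly to $(\mathbb C^{M\times M})^{\otimes n}$. Let $\|D^n\mu\|_R$ be the Hilbert–Schmidt norm of the *rescaled derivative*

$$(\Delta_1,\dots,\Delta_n)\mapsto D^n\mu[R^{1/2}\Delta_1R^{1/2},\dots,R^{1/2}\Delta_nR^{1/2}].$$

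Let $\widehat{R^j}$ be the average of $y(i_1)y^H(i_1)\cdots y(i_j)y^H(i_j)$ over distinct indices, with $\widehat{R^0}=I$. For $\phi(v)=\sum_jA_jv^j$, put

$$\mu_\phi=\sum_j\operatorname{tr}[A_jS^HR^jS],\qquad \hat\mu_\phi=\sum_j\operatorname{tr}[A_jS^H\widehat{R^j}S].$$

The statistic $\hat\mu_\phi$ is invariant and unbiased, and $\partial_h\mu_\phi\to\langle h,\phi\rangle$.

**Lemma 1:** Let $\mu(R)=\mathbb E_RF$. If the statistic $F$ is bounded, then

$$\operatorname{Var}F\ge\sum_{n\ge1}\frac{\|D^n\mu\|_R^2}{n!\,N(N+1)\cdots(N+n-1)}. \tag{9}$$

If $F$ is linear in $\widehat{R^0},\dots,\widehat{R^d}$, with $d\le N$, then

$$\operatorname{Var}F=\sum_{n=1}^d\frac{\|D^n\mu\|_R^2}{n!\,N(N-1)\cdots(N-n+1)}. \tag{10}$$

*Proof:* See Appendix II.

For $n\ge1$, define the *chain* $T(\mathbf r,C)$, linear in the $k\times k$ matrix $C$, by

$$T(\mathbf r,ab^H)=\sum_{e_1,\dots,e_{n-1}}(P_{r_0}Sa)e_1^H\otimes e_1e_2^H\otimes\dots\otimes e_{n-1}(P_{r_n}Sb)^H .$$

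Here $e_j$ runs over an orthonormal basis of the range of $P_{r_j}$. For $n=1$, the chain is $P_{r_0}SCS^HP_{r_1}$.

Up to the order of its indices, $T(\mathbf r,ab^H)$ is the tensor product of two end vectors and $n-1$ *links*. The $j$th link is the matrix $P_{r_j}$, which joins the column index of factor $j$ to the row index of factor $j+1$.

For an array $x(\mathbf r)$ of $k\times k$ matrices, define $V_n(x)$ as in (3), and let

$$T_n(x)=\sum_{\mathbf r}\sqrt{\gamma_{r_0}\gamma_{r_n}}\;\gamma_{r_1}\cdots\gamma_{r_{n-1}}\,T(\mathbf r,x(\mathbf r)^H).$$

Write $\operatorname{Sym}$ for the average over permutations of the $n$ factors.

**Lemma 2:** $n!\,\|\operatorname{Sym}T_n(x)\|^2=N^{n-1}(V_n(x)+o(1))$.

*Proof:* The left side is $\sum_\pi\langle T_n,\pi T_n\rangle$. Chains with different words are orthogonal, and

$$\|T(\mathbf r,C)\|^2=K_{r_1}\cdots K_{r_{n-1}}\operatorname{tr}[C^HW_{r_0}CW_{r_n}].$$

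Hence the identity permutation gives the stated term.

For general $\pi$, the inner product of two chains factors into two open paths and some closed loops of links. Each path is $O(1)$ and each loop is $O(M)$. A loop uses at least one link from each chain. Therefore $n-1$ loops occur only if $\pi(j+1)=\pi(j)+1$ for every $j$, that is, only for the identity. Every other permutation contributes $O(M^{n-2})$. ∎

Expanding the powers of $R+\Delta$ gives

$$D^n\mu_\phi[\Delta,\dots,\Delta]=n!\sum_{\mathbf r}\operatorname{tr}\big[\phi[\mathbf r]S^HP_{r_0}\Delta P_{r_1}\cdots\Delta P_{r_n}S\big].$$

The rescaled derivative of $\mu_\phi$ is thus the inner product with $n!\operatorname{Sym}T_n(\phi)$. By (10) and Lemma 2,

$$N\operatorname{Var}\hat\mu_\phi\to V(\phi). \tag{11}$$

### B. Invariance Forces Divided Differences

**Lemma 3:** Let $F_N$ be bounded invariant statistics with $\operatorname{Var}_RF_N\le1/N$. Every subsequence has a further subsequence along which $\partial_h\mathbb EF_N\to\langle h,\phi\rangle$ for all $h$, for some jet $\phi$ with $V(\phi)\le1$.

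*Proof:* Let $\mu(R)=\mathbb E_RF_N$, defined on all positive definite matrices.

*Step 1: the limiting array.* By (9), $\|D^n\mu\|_R=O(M^{(n-1)/2})$. If $T$ is a tensor product of bounded vectors and $l$ matrices of bounded spectral norm, then $\|T\|=O(M^{l/2})$, so

$$D^n\mu[T]=O(M^{(n-1+l)/2}). \tag{12}$$

For admissible words with $n\ge1$, define $x_N(\mathbf r)$ by requiring, for all $C$,

$$D^n\mu[T(\mathbf r,C)]=K_{r_1}\cdots K_{r_{n-1}}\operatorname{tr}[x_N(\mathbf r)W_{r_0}CW_{r_n}]. \tag{13}$$

Each $x_N(\mathbf r)$ is bounded, by (12). Pass to a subsequence along which all of them converge to limits $x(\mathbf r)$. Set $x=0$ on the other words.

The rescaled derivative takes the value $N^{n-1}(V_n(x)+o(1))$ at $\operatorname{Sym}T_n(x)$. Cauchy–Schwarz and Lemma 2 give

$$\|D^n\mu\|_R^2\ge n!\,N^{n-1}(V_n(x)-o(1)).$$

Inserting this into each finite partial sum of (9) shows that $V(x)\le1$.

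*Step 2: the invariance identity.* Put $Q=I-SS^H$. For every $X=QXQ$, the identity $D\mu(R)[[X,R]]=0$ holds at all positive definite $R$. For skew-Hermitian $X$ this is invariance, and the general case follows by linearity. Differentiating in $n-1$ directions $\Delta_l$ gives

$$D^n\mu\big[[R,X],(\Delta_l)_l\big]=\sum_lD^{n-1}\mu\big[[X,\Delta_l],(\Delta_{l'})_{l'\ne l}\big]. \tag{14}$$

Let $u_r(a)=P_rSW_r^{-1}a$. Since $S^Hu_r(a)=a$, the projection $Q$ fixes every difference $u_r(a)-u_{r'}(a)$. For the chain with end vectors $u_{r_0}(a)$ and $u_{r_n}(b)$, the trace in (13) equals $b^Hx_N(\mathbf r)a$.

*Step 3: words with $n=1$.* Put $\delta(r,r')=(\gamma_r-\gamma_{r'})x(r,r')$. Take

$$X=(u_r(a)-u_1(a))(u_{r'}(b)-u_1(b))^H$$

in $D\mu[[R,X]]=0$. This gives $\delta(r,r')=\delta(r,1)+\delta(1,r')$. The case $r=r'$ shows that $\delta(1,r)=-\delta(r,1)$. Hence (2) holds for $n=1$ if we define $x(r)=\delta(r,1)$.

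*Step 4: words with $n\ge2$.* Fix $1\le j\le n$, and consider the chain with end vectors $u_{r_0}(a)$ and $u_{r_n}(b)$. Let $\Delta_l$, $l\neq j$, be its factors other than the $j$th. Take $X=QX_0Q$, where

$$X_0=\begin{cases}(u_{r_0}(a)-u_{r_1}(a))\,e_1^H,&j=1,\\ e_{j-1}e_j^H,&1<j<n,\\ e_{n-1}\,(u_{r_n}(b)-u_{r_{n-1}}(b))^H,&j=n.\end{cases}$$

Now sum (14) over the basis vectors.

In all three cases, $[R,X_0]$ is $\gamma_{r_{j-1}}-\gamma_{r_j}$ times the $j$th factor. Replacing $Qe$ by $e$ changes a link by a bounded matrix of rank at most $k$. By (12), the left side is therefore

$$(\gamma_{r_{j-1}}-\gamma_{r_j})K_{r_1}\cdots K_{r_{n-1}}\,b^Hx_N(\mathbf r)a+O(M^{n-3/2}).$$

On the right side, each product $X\Delta_l$ or $\Delta_lX$ contracts two indices. Unless these are the two ends of one link, the result has order $n-1$ and at most $n-1$ links. It then contributes $O(M^{n-3/2})$, by (12).

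The exceptions are $X\Delta_{j+1}$, when $j<n$, and $-\Delta_{j-1}X$, when $j>1$. In these terms a link closes into a scalar, equal to $K_{r_j}+O(1)$ and $K_{r_{j-1}}+O(1)$ respectively. Any remaining $Q$ is removed at cost $O(M^{n-3/2})$ as before.

For $1<j<n$, the two exceptions leave the chains of $\mathbf r\setminus r_j$ and $\mathbf r\setminus r_{j-1}$, with signs $+$ and $-$. For $j=1$ or $j=n$, the single exception leaves the same two chains with the same signs, because of the difference in $X_0$.

Dividing by $K_{r_1}\cdots K_{r_{n-1}}\asymp M^{n-1}$ proves (2) for $x$. Deleting a letter preserves admissibility. By induction on length, $x$ agrees on admissible words with the divided differences of a jet $\phi$, whose Taylor coefficients are the values of $x$ on constant words.

*Step 5: the derivative along $h$.* Put $E=\frac12\sum_rP_rSW_r^{-1}\dot W_r$ and $X=ES^H-SE^H$. Then $S^H[P_r,X]S=\dot W_r$. Hence $h$ is realized by

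$$\dot R=[R,X]+\sum_r\dot\gamma_rP_r .$$

For a spike, $K_s=k$ implies $P_s=P_sSW_s^{-1}S^HP_s$. Thus $\dot R$ is a combination of chains with $n=1$, and (13) gives

$$D\mu[\dot R]=\sum_{r,r'}\operatorname{tr}[x_N(r,r')S^HP_r\dot RP_{r'}S].$$

By Step 3, this tends to $\langle h,\phi\rangle$. ∎

### C. Proof of Theorem 1

The functional $\langle h,\phi\rangle$ depends only on first divided differences, so $J[h]<\infty$. By Hermite interpolation, $J[h]>0$ for $h\ne0$. As a squared dual Hilbert norm, $J$ is a quadratic form.

If $\phi_1,\phi_2$ have Hermitian coefficients, reversing the words in (3) shows that $V(\phi_1+i\phi_2)=V(\phi_1)+V(\phi_2)$. The supremum in (4) may therefore be restricted to such Hermitian polynomials.

The Cramér–Rao inequality for $\hat\mu_\phi$, together with (11), gives $\liminf\mathbb E\zeta_N[h]^2\ge J[h]$.

Conversely, the score is invariant. It is square integrable, being a conditional expectation of a Gaussian score. Truncating it shows that $\mathbb E\zeta_N[h]^2$ is the supremum of $|\partial_h\mathbb EF|^2$ over bounded invariant $F$ with $\operatorname{Var}F\le1/N$. Lemma 3 and Proposition 1 now give $\limsup\mathbb E\zeta_N[h]^2\le J[h]$.

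To prove (5), fix $h\neq0$. For $|t|\le1$, write $p_t=p_{\vartheta+th/\sqrt N}$ and $\dot\ell_t=\partial_t\log p_t$. The limits above hold along every sequence satisfying (As3), hence uniformly in $t$.

Choose Hermitian polynomials approaching the supremum in (4), scaled so that $\langle h,\phi\rangle=V(\phi)\to J[h]$. For each of them,

$$\mathbb E_t\Big(\dot\ell_t-\sqrt N\big(\hat\mu_\phi-\mu_\phi(\vartheta)\big)+t\langle h,\phi\rangle\Big)^2\to J[h]-V(\phi).$$

Moving slowly along this sequence produces statistics $U_N$ with

$$\sup_{|t|\le1}\mathbb E_t(\dot\ell_t-U_N+tJ[h])^2\to0. \tag{15}$$

Let $q_t=p_t\exp(-tU_N+t^2J[h]/2)$, so that $\partial_tq_t=(\dot\ell_t-U_N+tJ[h])q_t$. On $\{|U_N|\le A\}$ the ratio $q_t/p_t$ is bounded. Hence (15) gives

$$\int_{|U_N|\le A}|q_t-p_0|\to0 .$$

Also by (15), $U_N$ is tight under each $p_t$, and $U_N=\zeta_N[h]+o_P(1)$ under $p_0$. This proves (5).

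The same two facts show that every limit law of $U_N$ under $p_0$ satisfies $\mathbb Ee^{tU}=e^{t^2J[h]/2}$ for $|t|\le1$. That law is therefore $\mathcal N(0,J[h])$. The Cramér–Wold device completes the proof. ∎

### D. Proof of Theorem 2

Let $\dot\eta[h]=\operatorname{tr}[B\dot W_m]$. Up to an additive constant in $\phi$, the constraints in (6) say that $\langle\cdot,\phi\rangle=\dot\eta$.

By (4), $J$ is dual to the quotient norm that $V$ induces on the functionals $\langle\cdot,\phi\rangle$. The square of that quotient norm is thus $J^{-1}$. Applying this to the real and imaginary parts of $\dot\eta$ gives $\sigma^2=\mathbb E|\mathcal G|^2$.

We use the Hájek–Le Cam theorem [20, Theorem 3.11.5]. Under the conclusions of Theorem 1, it states that every sequence of estimators satisfies

$$\sup_{I\text{ finite}}\liminf_N\max_{h\in I}\mathbb E_{p_{\vartheta+h/\sqrt N}}\,g\big(\sqrt N|\tilde\eta-\eta_m(\vartheta+h/\sqrt N)|\big)\ge\mathbb Eg(|\mathcal G|).$$

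A risk under $p_{\vartheta+h/\sqrt N}$ is an average of risks over $\mathcal R_N(|h|)$. This proves part 1.

For part 2, we first construct pilot estimates by the moment method, as in [11], [12]. The atoms and weights of a positive measure with $l$ atoms are smooth functions of its moments of orders $0,\dots,2l-1$. We use this twice.

- The $n$th derivative of $M^{-1}\operatorname{tr}R^j$ has squared norm $O(M^{n-2})$. By (10), $M^{-1}\operatorname{tr}\widehat{R^j}$ has error $O_P(N^{-1})$. The spikes contribute $O(N^{-1})$ to these moments. The bulk eigenvalues and their proportions $K_r/M$ are therefore estimated with error $O_P(N^{-1})$.
- The statistics $\operatorname{tr}[S^H\widehat{R^j}S]$ estimate the moments of $\sum_r\operatorname{tr}[W_r]\delta_{\gamma_r}$. They give all $L$ eigenvalues with error $O_P(N^{-1/2})$. We replace those nearest to the bulk estimates by the latter.

Call the results $\hat\gamma_r$. Substituting $S^H\widehat{R^j}S$ for $v^j$ in the Lagrange polynomials at these nodes gives $\hat W_r=W_r+O_P(N^{-1/2})$.

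Let $\hat\phi$ solve (6) in degree at most $d$, with the estimated parameters and with $M/N$ in place of $c$. Define

$$\hat\eta^{(d)}=\hat\mu_{\hat\phi}.$$

We set it to zero if the construction fails, an event of vanishing probability.

The constraints are linearly independent, and $V$ vanishes only on constant polynomials. The minimizer is thus unique and continuous in the parameters, so $\hat\phi$ converges in probability to the true minimizer $\phi_d$. Moreover,

$$\mu_{\hat\phi}-\eta_m=\sum_r\operatorname{tr}\big[W_r(\hat\phi(\gamma_r)-\hat\phi(\hat\gamma_r))\big]=O_P(N^{-1}).$$

For a spike, this uses Taylor's formula and $\operatorname{tr}[\hat W_s\hat\phi'(\hat\gamma_s)]=0$. It follows that

$$\sqrt N(\hat\eta^{(d)}-\eta_m)=Y_N+o_P(1),\qquad Y_N=\sqrt N(\hat\mu_{\phi_d}-\mu_{\phi_d}).$$

By (11), $\mathbb E|Y_N|^2\to\sigma_d^2$, which bounds the amse. Since $\mathbb E[Y_N\zeta_N[h]]\to\dot\eta[h]$,

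$$\mathbb E\big|Y_N-\dot\eta[J^{-1}\zeta_N]\big|^2\to\sigma_d^2-\sigma^2 .$$

By Theorem 1, $\dot\eta[J^{-1}\zeta_N]$ converges in law to $\mathcal G$.

All these statistics are invariant, and the argument applies along any sequence $R'\in\mathcal R_N(A)$. A bounded $g$ is uniformly continuous, so letting $d\to\infty$ finishes the proof. ∎

## V. NUMERICAL EVALUATION

Table I evaluates (7) and (8) for one spike, with $c=1$ and $\eta_2=1/2$. It also gives the fixed-dimension Cramér–Rao value $2\beta_1\beta_2/\rho^2$, which is the limit of (7) as $c\to0$. The entries are values of the formulas, not simulations.

**TABLE I**

| $\rho$ | Fixed-dimension bound | Sharp bound $\sigma^2$ | G-estimator $\sigma^2_{\rm G}$ | $\sigma^2_{\rm G}/\sigma^2$ |
|---|---|---|---|---|
| 4 | 0.156 | 0.191 | 0.198 | 1.04 |
| 2 | 0.375 | 0.621 | 0.917 | 1.48 |
| 1.5 | 0.556 | 1.152 | 3.600 | 3.13 |
| 1.2 | 0.764 | 1.985 | 37.16 | 18.7 |
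| 1 | 1.000 | 3.232 | no splitting | — |
| 0.5 | 3.000 | 27.96 | no splitting | — |

The fixed-dimension bound is unattainable in every row. The G-estimator is nearly optimal for a strong spike, but its error grows like $(\rho^2-c)^{-3}$ near the splitting threshold. The sharp bound passes smoothly through that threshold.

## VI. CONCLUSION

Under (As1)–(As3), we have found the local minimax limit for estimating quadratic forms of eigenprojections. It is finite for every $c$, so the divergence at the splitting threshold belongs to the G-estimator and not to the problem. The improvement relies on exact repetition of the eigenvalues. Non-Gaussian observations, singular $W_r$, and multiplicities outside (As2) are not covered.

## APPENDIX I: PROOF OF PROPOSITION 1

Since the $W_r$ are positive definite, it suffices to approximate each scalar entry.

Consider scalar arrays on nonempty words of bulk indices, with norm

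$$\|x\|^2=\sum_{n\ge0}\sum_{\mathbf r}\alpha_{r_0}\cdots\alpha_{r_n}|x(\mathbf r)|^2 .$$

The arrays of finite norm that satisfy (2) form a closed subspace $\mathcal H$, whose elements are jets at the bulk eigenvalues. Let $\mathcal P\subset\mathcal H$ be the closure of the polynomials. We first show that $\mathcal P=\mathcal H$.

Define bounded operators on arrays by

$$(\Gamma x)(\mathbf r)=\gamma_{r_0}x(\mathbf r),\qquad(Cx)(\mathbf r)=x(r_1,\dots,r_n),\qquad(\partial_rx)(\mathbf r)=x(r,\mathbf r),$$

with $Cx=0$ on one-letter words. Then $C^*=\sum_r\alpha_r\partial_r$.

On $\mathcal H$, the operator $Z=\Gamma+C$ is multiplication by $v$, and $\partial_r\phi=(\phi-\phi(\gamma_r))/(v-\gamma_r)$. Both preserve $\mathcal H$ and $\mathcal P$. So does the self-adjoint operator

$$Z+\sum_r\alpha_r\partial_r=\Gamma+C+C^*. \tag{16}$$

We have $\|(\Gamma-w)^{-1}C\|^2=\Psi(w,\bar w)$, so $Z-w$ is invertible for $w\in\Omega$. For large $w$, the inverse preserves $\mathcal H$ and $\mathcal P$ by the Neumann series. Since $\Omega$ is connected, analytic continuation extends this to all $w\in\Omega$.

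Now pass to the Hilbert space $\mathcal H/\mathcal P$. There the spectrum of $Z$ avoids $\Omega$, $\partial_r=(Z-\gamma_r)^{-1}$, and (16) remains self-adjoint. Taking its imaginary part gives

$$\operatorname{Im}Z=\mathcal L(\operatorname{Im}Z),\qquad\mathcal L(X):=\sum_r\alpha_r\partial_r^*X\partial_r .$$

For $\phi\in\mathcal H$, the quadratic form of $\mathcal L^n(I)$ at the class of $\phi$ is at most

$$\sum_{r_1,\dots,r_n}\alpha_{r_1}\cdots\alpha_{r_n}\|\partial_{r_1}\cdots\partial_{r_n}\phi\|^2 .$$

This is a tail of the series for $\|\phi\|^2$, so it tends to zero. Since $\mathcal L$ preserves order, $\operatorname{Im}Z=\mathcal L^n(\operatorname{Im}Z)$ must vanish.

Thus $Z$ is self-adjoint on the quotient, with spectrum outside $\Omega$. Consequently $\mathcal L^n(I)=\Psi(Z,Z)^n\ge I$. This is compatible with the previous limit only if the quotient is zero. Hence $\mathcal P=\mathcal H$.

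Now let $V(\phi)<\infty$. Put $\pi(v)=\prod_s(v-\gamma_s)^2$, the product being over spikes. Let $q$ be a polynomial that matches $\phi$ and $\phi'$ at the spikes, and put $\psi=\phi-q$.

For a bulk word $\mathbf r$, the numbers $\psi[s,\mathbf r]$ and $\psi[s,\mathbf r,s]$ are the divided differences at $\mathbf r$ of $\psi/(v-\gamma_s)$ and $\psi/(v-\gamma_s)^2$. These jets, and $\psi$ itself, therefore lie in $\mathcal H$. By partial fractions, so does $\chi=\psi/\pi$.

Multiplication by polynomials is bounded on $\mathcal H$. Hence, for every polynomial $p$,

$$V(\phi-q-\pi p)\le\text{const}\cdot\|\chi-p\|^2 .$$

Let $p\to\chi$. The values and first derivatives of $q+\pi p$ at the $\gamma_r$ converge to those of $\phi$. A correction of degree less than $2L$, tending to zero, makes them exact. ∎

## APPENDIX II: PROOF OF LEMMA 1

Let $\Lambda_\Delta$ be the likelihood ratio of $R^{1/2}(I+\Delta)R^{1/2}$ to $R$, for small Hermitian $\Delta$. A Gaussian integral gives

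$$\mathbb E[\Lambda_\Delta\Lambda_{\Delta'}]=\det(I-\Delta\Delta')^{-N}=\sum_{n\ge0}\frac1{n!}\sum_{\pi}N^{\operatorname{cyc}\pi}\operatorname{tr}[U_\pi(\Delta\Delta')^{\otimes n}].$$

Here $U_\pi$ permutes the factors of $(\mathbb C^M)^{\otimes n}$, and $\operatorname{cyc}\pi$ counts the cycles of $\pi$.

The derivatives $\ell_n=D^n\Lambda_0$ of different orders are therefore orthogonal. For a symmetric tensor $T$,

$$\mathbb E|\ell_n[T]|^2=n!\sum_\pi N^{\operatorname{cyc}\pi}\operatorname{tr}[U_\pi TT^H]\le n!\,N(N+1)\cdots(N+n-1)\|T\|^2 .$$

The rescaled derivative of $\mu$ at $T$ is $\mathbb E[F\ell_n[T]]$. Bessel's inequality gives (9).

For (10), put $\Xi_i=y(i)y^H(i)-R$. Expanding the products gives Hoeffding's decomposition [17]:

$$F-\mu=\sum_{n=1}^d\frac1{N(N-1)\cdots(N-n+1)}\sum_{i_1<\dots<i_n}D^n\mu[\Xi_{i_1},\dots,\Xi_{i_n}].$$

The summands are orthogonal. Each has second moment $\|D^n\mu\|_R^2$, because the entries of $R^{-1/2}\Xi_iR^{-1/2}$ are orthonormal in $L^2$. ∎

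## APPENDIX III: PROOF OF THEOREM 3

*The variance.* We use the standard Gaussian method [22]. Resolvent covariances of the form obtained below are known; see [8], [9].

Let $z$ be nonreal and near $\mathcal C$. The symbol $O_*$ allows a fixed power of $|\operatorname{Im}z|^{-1}$ in a bound. For bounded deterministic vectors $a,b$, the Gaussian Poincaré inequality gives, in every $L^p$,

$$a^H(G-\mathbb EG)b=O_*(N^{-1/2}),\qquad\hat\tau-\mathbb E\hat\tau=O_*(N^{-1}).$$

If $dF=\operatorname{tr}[\nabla F\,d\hat R]$, Gaussian integration by parts gives

$$\mathbb E[(I+zG-\hat\tau RG)F]=N^{-1}\mathbb E[R\,\nabla F\,\hat RG]. \tag{17}$$

Put $\tilde f=z/\mathbb E\hat\tau$. The function $-1/\tilde f$ is the Stieltjes transform of the mean spectral law of the normalized $N\times N$ Gram matrix. Thus $\tilde f=O_*(1)$ lies in the half-plane of $z$, and $|\operatorname{Im}\tilde f|\ge|\operatorname{Im}z|$. Taking $F=1$ in (17), and then traces, gives

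$$\big\|\mathbb EG-(\tilde f/z)(R-\tilde f)^{-1}\big\|=O_*(N^{-1}),\qquad\Phi_M(\tilde f)=z+O_*(N^{-1}).$$

If the last error is below $|\operatorname{Im}z|/2$, uniqueness gives $\tilde f=f_M(\Phi_M(\tilde f))=f_M(z)+O_*(N^{-1})$. Otherwise this estimate is trivial. Hence $\mathbb E\hat\tau$ and $\mathbb EG$ are within $O_*(N^{-1})$ of $\tau_M$ and $\Pi=\tau_M^{-1}(R-f_M)^{-1}$.

Fixed neighborhoods of $\Phi(x_\pm)$ lie outside the support of the deterministic equivalent of the sample spectrum for all large $M$ [18]. By [21], compact subintervals of these neighborhoods contain no sample eigenvalue, on an event $\mathcal E$ whose probability tends to one.

On $\mathcal E$, the errors $\hat\tau-\tau_M$ and $a^H(G-\Pi)b$ are holomorphic in discs $|z-z_0|\le\varrho$ around the crossing points. Multiply them by a high power of $(z-z_0)^2-\varrho^2$, whose modulus on the circle is $2\varrho|\operatorname{Im}z|$, and apply Cauchy's formula. This removes the negative powers of $|\operatorname{Im}z|$ from the bounds near $\mathcal C$.

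It follows that $\sqrt N(\hat\eta^{\rm G}-\eta_m)=Y_N+o_P(1)$, where

$$Y_N=-1_{\mathcal E}\frac{\sqrt N}{2\pi i}\oint_{\mathcal C}\tau_Mf_M'\operatorname{tr}[BS^H(G-\Pi)S]\,dz$$

is bounded in $L^4$.

For distinct nonreal $z_1,z_2$, apply (17) at $z_1$ with $F=\operatorname{tr}[B^HS^H(G_2-\mathbb EG_2)S]$, where $G_j=G(z_j)$. Use

$$\nabla F=-G_2SB^HS^HG_2,\qquad G_2\hat RG_1=\frac{z_1G_1-z_2G_2}{z_1-z_2}.$$

With $v=f(z_1)$ and $w=f(z_2)$, we obtain

$$N\,\mathbb E\big[\operatorname{tr}[BS^HG_1S]\,F\big]\to\frac{\mathcal A(v,w)}{\tau(z_1)\tau(z_2)(1-\Psi(v,w))},$$

where

$$\mathcal A=\operatorname{tr}[BAB^HA],\qquad A(v,w)=\sum_r\frac{\gamma_rW_r}{(\gamma_r-v)(\gamma_r-w)}.$$

By Cauchy–Schwarz, $|\Psi|$ is bounded away from one on $f(\mathcal C)\times f(\mathcal C)$. Dominated convergence now gives

$$\mathbb E|Y_N|^2\to\sum_{n\ge1}\frac1{(2\pi i)^2}\oint_{f(\mathcal C)}\oint_{f(\mathcal C)}\mathcal A\,\Psi^{n-1}\,dv\,dw. \tag{18}$$

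Since $1_m[\mathbf r]=\frac1{2\pi i}\oint_{f(\mathcal C)}\prod_j(v-\gamma_{r_j})^{-1}dv$, the $n$th term is $V_n(1_mB)$. This proves the formula for the amse.

*Part 2.* In each term of (18), deform the contours to the vertical lines through the minimizers of $\Psi(x,x)$ in the adjacent gaps. At such a minimizer $x$,

$$\Psi(x+it,x+it')=\Psi(x,x)-(t^2+tt'+t'^2)\sum_r\frac{\alpha_r}{(\gamma_r-x)^4}+O(|t|^3+|t'|^3),$$

and $\mathcal A(x,x)>0$.

By Cauchy–Schwarz, $|\Psi|\le c\xi$ on these lines. Equality is possible only at such points $(x,x)$, because the vectors $((\gamma_r-x)^{-1})_r$ for different $x$ are not proportional. Laplace's method gives $V_n(1_mB)\sim C(c\xi)^{n-1}/n$ with $C>0$.

As $V_n$ is homogeneous of degree $n-1$ in $c$, summation gives the logarithmic divergence. On the other hand, $\sigma^2\le V(\lambda_mB)$, where $\lambda_m$ is the $m$th Lagrange polynomial. This upper bound is a polynomial in $c$.

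*Part 1.* If $1_mB$ is optimal in (6), it is $V$-orthogonal to every jet of finite norm that vanishes at all the $\gamma_r$.

Its inner product with $(1_m-\lambda_m)B$ is a power series in $c$, equal to $\sigma_{\rm G}^2$ minus a polynomial. This series tends to infinity as $c\uparrow1/\xi$, so it has finitely many zeros in $[0,1/\xi)$.

For $m\in\{1,L\}$, use instead $q=(v-\gamma_m)1_m$. It has finite norm because $Z$ is bounded. The product $1_m[\mathbf r]\,q[\mathbf r]$ vanishes unless $\mathbf r$ contains $m$ at least twice and also contains another letter. In that case it is the product of two consecutive Taylor coefficients at $\gamma_m$ of

$$\prod_{j:\,r_j\ne m}(v-\gamma_{r_j})^{-1}.$$

This product is negative for $m=L$ and positive for $m=1$. All weights in (3) are positive, so the inner product of $1_mB$ and $qB$ is nonzero. ∎

## APPENDIX IV: PROOF OF PROPOSITION 2

*Part 1.* The entries of $\phi$ decouple in (3), so we may take $k=B=1$. Give $\mathcal H$ the equivalent squared norm $\sum_r\kappa_r|\phi(\gamma_r)|^2+cV(\phi)$.

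For nonreal $w\in\Omega$ and $z=\Phi(w)$, map the jet $(v-w)^{-1}$ to the function $\tau(z)/(x-z)$ in $L^2(F)$. Put

$$a=\sum_r\frac{\kappa_r\gamma_r}{\gamma_r-w},\qquad b=\sum_r\frac{\kappa_r}{\gamma_r-w}.$$

For two such points, the relations $\tau=1-ca$, $z=w\tau$ and $wb=a-1$ give

$$\frac{b_1\tau_2-b_2\tau_1}{z_1-z_2}=\frac{b_1-b_2}{w_1-w_2}+\frac{c(a_1-a_2)^2}{(w_1-w_2)(z_1-z_2)}.$$

The left side is the $F$-integral of the product of the two functions. The last term equals $cA^2/(1-\Psi)$, so the right side is the corresponding pairing of the two jets. The map is therefore isometric.

These functions span a dense subspace of $L^2(F)$. The jets span a dense subspace of $\mathcal H$, by Appendix I and Cauchy's formula on a large circle. Hence the map extends to a unitary correspondence $\phi\leftrightarrow\psi$.

By the definition of $F_r$, it satisfies $\phi(\gamma_r)=\int\psi\,o_r\,dF$. The minimum of $\int|\psi|^2dF$ subject to $\int\psi\,o_r\,dF=\delta_{rm}$ is $[O^{-1}]_{mm}$. Thus $\kappa_m+c\sigma^2=[O^{-1}]_{mm}$.

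*Part 2.* Put $x=v-1$. The constraints in (6) mean that $\phi=1+(x-\rho)^2\chi(x)$ with $\chi(0)=-\rho^{-2}$. Grouping the words in (3) by their end letters and using Parseval's identity gives

$$cV(\phi)+\beta_1^2=\frac1{2\pi}\int_0^{2\pi}|\chi(x)|^2\big(c\beta_2+\beta_1|x-\rho|^2\big)^2d\theta,\qquad x=\sqrt c\,e^{i\theta}.$$

Minimizing this is Szegő's extremal problem. Factor

$$c\beta_2+\beta_1|x-\rho|^2=\nu\,|1-te^{i\theta}|^2,$$

where $\nu=\frac12\big(a+\sqrt{a^2-4c\rho^2\beta_1^2}\big)$ and $t=\sqrt c\,\rho\beta_1/\nu<1$. The right side of the preceding identity is at least $\nu^2|\chi(0)|^2$. Equality holds exactly when $\chi=-\rho^{-2}(1-tx/\sqrt c)^{-2}$. This proves (7).

The G-estimator corresponds to $\chi=-(x-\rho)^{-2}$, and summing the resulting series gives the value in (8). This choice is the minimizer only if $\nu=\rho^2\beta_1$. That would force $\beta_2=0$, which (As3) excludes. ∎
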